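# An inverse-square limit on the locality of neural information decompositions built from shift-invariant noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A stimulus-wise decomposition of mutual information is easiest to interpret when it is local: changing the neural code near one stimulus should barely alter the information assigned to stimuli a distance $D$ away. Laquitaine et al. (2025) made this an axiom and proposed a decomposition based on Gaussian diffusion. We determine how local their construction can become when Gaussian noise is replaced by an arbitrary shift-invariant noising process. We consider priors on $\mathbb R^d$ with a continuous, positive density. For every such process, the worst-case influence of a local change is at least of order $D^{-2}$. For Gaussian diffusion it is at least of order $D^{-1}$. We then construct cascades of bounded noise that achieve order $D^{-2}$ whenever the prior has a finite moment of order above two. More generally, if $\alpha>0$ is the supremum of the orders of the finite moments, the optimal decay exponent is exactly $\min(2,\alpha)$. One cascade attains this exponent for all these priors.

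## 1 Introduction

Which stimuli account for the information that a neural population transmits? One way to answer is to write the mutual information between stimulus $X$ and response $R$ as an average, $I(R;X)=\mathbb E[I(X)]$, and to read $I(x)$ as the contribution of stimulus $x$. This reading is safe only if $I(x)$ is little affected by how the neurons respond to very different stimuli.

Laquitaine et al. (2025) formalized this requirement as a *locality* axiom. Their decomposition, $I_{local}$, corrupts the stimulus with Gaussian noise and accumulates the Fisher information of the response over all noise levels. The axiom asks that distant influences vanish, but does not say how fast. The speed matters, since it determines how far from a feature of the tuning curve an attribution can be trusted to ignore that feature.

The construction does not depend on the noise being Gaussian. Any process that gradually destroys the stimulus gives a complete, positive and additive decomposition. One might therefore hope that better noise would give exponential decay, or even a finite range of influence.

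We show that this is impossible for shift-invariant noise, and we find the best rate. For priors with a continuous, positive density, one fixed neuron, silent outside a small ball, forces an influence of order $D^{-2}$ at distance $D$ or beyond under every shift-invariant process. Heavy tails of the prior impose a second limit. Explicit cascades of bounded noise match the first limit up to a constant when a moment above the second is finite. They match the second in the exponent when some positive moment is finite. Gaussian diffusion misses the inverse-square rate by at least a factor of order $D$, even for a Gaussian prior.

## 2 Desired properties, and a rate for locality

Throughout, the prior on $X\in\mathbb R^d$ has a continuous, everywhere positive density $p$. Its *moment index* is
$$\alpha=\sup\{q\ge0:\mathbb E|X|^q<\infty\}.$$
Thus $\alpha=\infty$ for a Gaussian prior, and $\alpha$ is the number of degrees of freedom for a Student prior. Responses take finitely many values unless stated otherwise. Logarithms are natural.

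Fix $\epsilon>0$ and a ball $B_\epsilon$ of that radius, and put the origin at its centre. A *local perturbation* of the joint law $p(R,X)$ is a joint law $\tilde p(R,X)$ that agrees with it for $x\notin B_\epsilon$ and still has a positive stimulus density. Write $\tilde I$ for the resulting attribution. The stimulus-wise axioms of Laquitaine et al. are:

- **Axiom 1: Completeness.** $\mathbb E[I(X)]=I(R;X)$.
- **Axiom 2: Locality.** For every local perturbation, $|I(x)-\tilde I(x)|\to0$ as $|x|\to\infty$.
- **Axiom 3: Positivity.** $I(x)\ge0$.
- **Axiom 4: Additivity.** $I_{R,R'}(x)=I_R(x)+I_{R'|R}(x)$, where $I_{R'|R}\geq 0$ has mean $I(R';X|R)$.

We measure locality by the *influence at distance $D$*,
$$\omega(D)=\sup\ \operatorname*{ess\,sup}_{|x|\ge D}\,|I(x)-\tilde I(x)|.\tag{1}$$
The supremum runs over responses and local perturbations, with $p$ and $\epsilon$ fixed. The *locality exponent* is the supremum of all $\beta$ for which $\omega(D)=O(D^{-\beta})$.

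*Remark 1: A lower bound needs more than the axioms.* For any bounded $g>0$ that vanishes at infinity, $I(x)=I(R;X)\,g(x)/\mathbb E g(X)$ satisfies all four axioms, and $g$ can decay as fast as we like. But the shape of this attribution does not depend on the neurons. We therefore study the decompositions obtained by varying the noise in $I_{local}$.

## 3 Previous decompositions and noising processes

Classical stimulus-specific measures were proposed by DeWeese and Meister (1999), Butts (2003), and Kostal and D'Onofrio (2018). Kong et al. (2024) obtained pointwise measures from diffusion models. Laquitaine et al. compare these with their axioms and propose instead
$$I_{local}(x)=\frac12\int_0^\infty\mathbb E\big[\operatorname{Tr}\mathcal J(X_\gamma)\mid X=x\big]\,d\gamma,\qquad X_\gamma=X+\sqrt\gamma Z,\tag{2}$$
where $Z$ is standard normal and $\mathcal J$ is the Fisher information of $R$ about $X_\gamma$. Their locality claim is qualitative, and we do not rely on it.

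Equation (2) belongs to the family of de Bruijn and I-MMSE identities (Guo et al., 2005). These have been extended to other diffusions (Wibisono et al., 2017) and to jump processes (Fan et al., 2025). Pan et al. (2026) use the Gaussian identity to resolve information across noise levels. These identities are averaged over stimuli, so they do not address (1). Our description of general noise by a filtration is borrowed from stochastic localization (Chen and Eldan, 2022; Montanari, 2023). The spatial locality of denoisers (Hu et al., 2025) concerns distance between pixels, whereas (1) concerns distance between stimuli.

We know of no earlier lower bound on (1) that covers all shift-invariant noise, and no earlier determination of its optimal rate. Table 1 summarizes our results.

**Table 1.** Influence $\omega(D)$ for priors with a continuous, positive density.

| Prior | Gaussian diffusion | Any shift-invariant scheme | Bounded-noise cascade |
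|---|---|---|---|
| $\alpha>2$ | $\ge c/D$ | $\ge c/D^2$ | $\le C/D^2$ |
| $0<\alpha\le2$ | exponent $\le\min(1,\alpha)$ | exponent $\le\alpha$ | exponent $=\alpha$ |

## 4 Denoising-based information decompositions

### 4.1 General schemes

We read a noising process backwards, as a stream of observations that gradually reveals the stimulus. A *denoising scheme* consists of a filtration $(\mathcal F_t)_{t\ge0}$ and laws $P_x$ of the observations, measurable in the stimulus $x$. It is chosen without reference to the prior or the neurons.

For a distribution $\nu$ of stimuli, put $P_\nu=\int P_x\,\nu(dx)$. All priors with positive density give the same null sets, and we take the corresponding complete, right-continuous filtration. We require that $\mathcal F_0$ carry no information about $X$, and that $\mathcal F_\infty$ determine $X$. Given $X$, the response is independent of the observations.

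Under $P_p$, let
$$\pi_t(r)=P(R=r\mid\mathcal F_t),\qquad S_t=D_{\rm KL}(\pi_t\,\|\,\pi_0).$$
The process $S$ is a bounded submartingale. By the Doob–Meyer theorem (Jacod and Shiryaev, 2003, I.3.15), there is a unique increasing predictable process $A$, with $A_0=0$, such that $S-A$ is a uniformly integrable martingale. Its increment is the information about $R$ that the next observation is expected to supply. We define, for almost every $x$,
$$I(x)=\mathbb E_x[A_\infty].\tag{3}$$

**Positivity** is immediate. **Completeness** holds because $\mathbb E_pA_\infty=\mathbb E_pS_\infty=I(R;X)$. For **additivity**, note that $S^{R,R'}-S^R$ is a convex function of the joint posterior of $(R,R')$, by joint convexity of relative entropy. It is therefore a submartingale, and its increasing part defines $I_{R'|R}$.

A scheme is *shift-invariant* if replacing $(X,R)$ by $(X+h,R)$ always replaces $I(x)$ by $I(x-h)$. This holds whenever the observations are $X$ plus noise independent of $X$. The noise may have any distribution, any covariance and any dependence across time.

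Gaussian diffusion is the scheme $\xi_t=tX+W_t$, where $W$ is a Brownian motion and $t=1/\gamma$. Write $\hat x_t=\mathbb E[X|\mathcal F_t]$ and $\hat x_t(r)=\mathbb E[X|\mathcal F_t,R=r]$. Itô's formula gives
$$dA_t=\frac12\sum_r\pi_t(r)\,|\hat x_t(r)-\hat x_t|^2\,dt.\tag{4}$$
By Tweedie's formula, (3) then equals (2).

### 4.2 Cascades of bounded noise

Fix an integer $b\ge3$. Let $U,U'$ be uniform on $\{0,\dots,b-1\}$ and let $\chi$ be a fair bit, all independent. We use two kinds of random digit:
$$K=U+U'\quad(\textit{plain}),\qquad K=U+U'+(b-1)\chi\quad(\textit{smoothed}).$$
Let $K_k$, for $k\in\mathbb Z$, be vectors of $d$ such digits, with all digits independent. The cascade is
$$X_k=X+\sum_{j<k}b^jK_j,\qquad\text{so that}\qquad X_{k+1}=X_k+b^kK_k.$$
The scheme reveals $X_k$ at time $t=b^{-k}$. It is shift-invariant, and (3) becomes
$$I_{casc}(x)=\sum_{k\in\mathbb Z}\mathbb E\big[\Delta_k(X_{k+1})\mid X=x\big],\qquad \Delta_k(y)=I(R;K_k\mid X_{k+1}=y).\tag{5}$$
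Each $\Delta_k$ compares two predictions of the next digit, one made with the response and one without. These take the place of the two denoisers in (4).

The noise densities are refinable functions, as in the theory of subdivision (Cavaretta et al., 1991). The plain density is the triangular B-spline. The smoothed density is its convolution with a Cantor measure.

## 5 Results

Our lower bounds all use one *test neuron*. Choose $h\in\mathbb R^d$ with $|h|=\epsilon$, and a bounded density $\mu$ supported within distance $\epsilon/4$ of $-h/2$. Put $\mu_j(x)=\mu(x-jh)$, and choose $\lambda>0$ with $\lambda(\mu_0+\mu_1)\le p$. The response takes values in $\{0,1,2\}$, with
$$p(R=1\mid x)=\frac{\lambda\mu_0(x)}{p(x)},\qquad p(R=2\mid x)=\frac{\lambda\mu_1(x)}{p(x)}.\tag{6}$$
Outside $B_\epsilon$ it is always $0$. It is thus a local perturbation of a silent neuron, whose attribution vanishes identically. Any attribution it receives at $|x|\ge D$ bounds $\omega(D)$ from below.

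### 5.1 Limits for every scheme

**Theorem 1.** *Let the prior have a continuous, positive density, and let $D\ge\epsilon$.*

*(a) Every shift-invariant denoising scheme satisfies*
$$\omega(D)\ge\frac{\lambda\epsilon^2}{1200\,D^2}.$$

*(b) Every denoising scheme satisfies*
$$\omega(D)\ge\frac{\lambda^2}{2}\,P(|X|\ge D).$$

*Both bounds are witnessed by the neuron (6).*

We outline (a) here; the proof is in Appendix A. Place $n\asymp D/\epsilon$ shifted copies of the test neuron and its prior along a line. Stop the scheme when it first favours one of the associated stimulus distributions over another by a factor of two. By the triangle inequality for Hellinger distance, some copy has by then accumulated information of order $n^{-2}$. Until that moment both ends of the line remain plausible, so this information is also charged to the far end.

The scale $D^{-2}$ is familiar as the least Fisher information of a density confined to an interval of length $D$ (Bickel, 1981). The stopping argument extends this kind of obstruction to schemes with no density, smoothness or Markov structure.

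### 5.2 Gaussian diffusion is not optimal

**Theorem 2.** *For every prior with a continuous, positive density, the neuron (6) satisfies*
$$I_{local}(x)\ge\frac{\lambda\epsilon}{100\,|x|}\qquad\text{for all }|x|\ge\epsilon.$$

The proof is in Appendix B. Under Gaussian noise, a stimulus $x$ pushes the posterior out of $B_\epsilon$ at a rate proportional to $|x|$. Information accumulates until it has left.

*Remark 2.* Appendix A of Laquitaine et al. splits (2) at a noise level $\gamma_h$ and estimates the two parts by $O(e^{-D^2/4\gamma_h})$ and $O(1/\gamma_h)$. With uniform constants, these would give the rate $D^{-2}\log D$. Theorem 2 shows that they cannot hold uniformly.

### 5.3 Cascades attain the limits

**Theorem 3.** *Let the prior have a continuous, positive density and moment index $\alpha>0$.*

*(a) The plain cascade, in any base $b\ge3$, has $\omega(D)=O(D^{-\beta})$ for every $\beta<\min(2,\alpha)$.*

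*(b) If $\alpha>2(1+\log_b2)$, the smoothed cascade in base $b$ has $\omega(D)=O(D^{-2})$.*

*In both cases (5) satisfies Axioms 1–4. The axioms and the bounds also hold for arbitrary discrete or continuous responses with finite mutual information.*

The proof is in Appendix C. Since the noise is bounded, only noise scales $s\gtrsim D$ can confuse $x$ with a point of $B_\epsilon$. At such a scale, one digit typically carries about $s^{-2}$ nats about the stimulus.

The difficulty arises when the edge of the noise support passes close to $B_\epsilon$. A steep edge has infinite Fisher information. A flat edge suppresses the bulk of the prior and lets its tails dominate the posterior. The smoothed density vanishes like $(\text{distance})^{1+\log_b2}$. For large $b$, this is just flat enough for finite Fisher information.

**Corollary 4.** *Let the prior have a continuous, positive density and moment index $\alpha>0$. The largest locality exponent of a shift-invariant denoising scheme is $\min(2,\alpha)$, and the plain cascade attains it. If $\alpha>2$, the optimal influence is $\Theta(D^{-2})$.*

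*Proof.* Suppose $\omega(D)=O(D^{-\beta})$. Theorem 1(a) gives $\beta\le2$. Theorem 1(b) gives $\mathbb E|X|^q<\infty$ for $0\le q<\beta$, so $\beta\le\alpha$. Theorem 3(a) attains the exponent. When $\alpha>2$, Theorem 3(b) applies for all large $b$. ∎

## 6 Discussion

The locality of a denoising-based decomposition depends on the noise, and it can be improved only up to a point. For priors with continuous, positive density and a moment above the second, bounded noise reduces the influence from at least $c/D$ to $O(D^{-2})$. No shift-invariant scheme reduces it further. In particular, none has exponentially decaying or finite-range influence, however light the tails of the prior.

Several questions remain. For $\alpha\le2$ we identify the exponent but not the slowly varying corrections. Our upper bounds hold in each fixed dimension, with constants that we have not optimized and that grow with $d$. We have not tested how well (5) can be estimated with learned digit predictors. Finally, Theorem 1 concerns denoising schemes. Remark 1 shows that some restriction is necessary, and it would be useful to find a further axiom that implies the same limit.

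## Appendix A. Proof of the limits for every scheme

We take right-continuous versions, with left limits, of all martingales. For a stopping time $\tau$, write $P^\tau_\nu$ for the restriction of $P_\nu$ to $\mathcal F_\tau$. If $\nu_r$ is the law of $X$ given $R=r$, Bayes' rule gives
$$\mathbb E_pS_\tau=\sum_rP(R=r)\,D_{\rm KL}(P^\tau_{\nu_r}\|P^\tau_p).\tag{7}$$

### A.1 Information is charged to stimuli that remain plausible

**Lemma 5.** *Let $\nu$ be a probability density with $\nu/p$ bounded, and let $Z_t$ be the density of $P_\nu$ with respect to $P_p$ on $\mathcal F_t$. If $\tau$ is a stopping time and $Z_t\ge\frac12$ for all $t<\tau$, then*
$$\int I\,d\nu\ge\tfrac12\,\mathbb E_pS_\tau.$$

*Proof.* For a bounded martingale $Z$ and an integrable, increasing, predictable process $A$ with $A_0=0$, we have $\mathbb E[Z_\infty A_\infty]=\mathbb E\int_0^\infty Z_{t-}\,dA_t$ (Jacod and Shiryaev, 2003, I.3.12). Here $Z_{t-}\ge\frac12$ for $0<t\le\tau$. Hence
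$$\int I\,d\nu=\mathbb E_p[Z_\infty A_\infty]\ge\tfrac12\mathbb E_pA_\tau=\tfrac12\mathbb E_pS_\tau,$$
by optional stopping. ∎

The left limit is what allows the scheme to jump. An observation that rules out $\nu$ at time $\tau$ is still charged to $\nu$.

### A.2 The inverse-square bound

Let $I$ be the attribution of the test neuron. Set $n=\lceil2D/\epsilon\rceil+2$, so that $n\le5D/\epsilon$.

For $0\le j<n$, let model $j$ be the test model shifted by $jh$. Its prior is $p_j=p(\cdot-jh)$. Its responses $1$ and $2$ each have probability $\lambda$, with conditional stimulus laws $\mu_j$ and $\mu_{j+1}$. By shift-invariance, its attribution is $I_j(x)=I(x-jh)$.

Consider the chain of $2n+1$ distributions
$$\mu_0,\ p_0,\ \mu_1,\ p_1,\ \dots,\ p_{n-1},\ \mu_n.$$
Let $\bar P$ be the average of their observation laws. It is equivalent to each $P_{p_j}$. For $\nu$ in the chain, let $L^\nu_t$ be the density of $P_\nu$ with respect to $\bar P$ on $\mathcal F_t$. These martingales start at $1$, and their average over the chain is always $1$. Define
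$$\tau=\inf\{t:\max_\nu L_t^\nu>2\min_\nu L_t^\nu\}.$$

The laws $\mu_0$ and $\mu_1$ have disjoint supports, and $\mathcal F_\infty$ determines $X$. Thus $\min_\nu L^\nu_t\to0$, while $\max_\nu L_t^\nu\ge1$, so $\tau<\infty$ almost surely. By right-continuity,
$$\max_\nu\sqrt{L^\nu_\tau}-\min_\nu\sqrt{L^\nu_\tau}\ge1-2^{-1/2}>12^{-1/2}.$$
Telescoping along the $2n$ links and applying Cauchy–Schwarz gives
$$\sum_{\text{links }(\nu,\nu')}\Big(\sqrt{L^\nu_\tau}-\sqrt{L^{\nu'}_\tau}\Big)^2\ge\frac1{24n}.$$

Now take expectations under $\bar P$ and use $D_{\rm KL}(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$. With $S^j$ the submartingale of model $j$, equation (7) yields
$$\sum_{j<n}\mathbb E_{p_j}S^j_\tau\ \ge\ \lambda\sum_{j<n}\Big[D_{\rm KL}(P^\tau_{\mu_j}\|P^\tau_{p_j})+D_{\rm KL}(P^\tau_{\mu_{j+1}}\|P^\tau_{p_j})\Big]\ \ge\ \frac\lambda{24n}.$$
So some $j$ satisfies $\mathbb E_{p_j}S^j_\tau\ge\lambda/(24n^2)$.

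Take $i=n$ if $j<n/2$, and $i=0$ otherwise. Before $\tau$ we have $L^{\mu_i}_t/L^{p_j}_t\ge\frac12$. The ratio $\mu_i/p_j$ is bounded, since $p$ is continuous and positive. Lemma 5, applied to model $j$, gives
$$\int I\,d\mu_{i-j}=\int I_j\,d\mu_i\ge\frac\lambda{48n^2}\ge\frac{\lambda\epsilon^2}{1200D^2}.$$
Since $|i-j|\ge n/2$, the density $\mu_{i-j}$ is supported where $|x|\ge(n/2-3/4)\epsilon\ge D$. This proves Theorem 1(a). ∎

### A.3 The tail bound

Let $\delta=P(|X|\ge D)$, and let $\nu$ be the prior conditioned on this event. Define $Z$ as in Lemma 5. The posterior probability $\pi_t(1)+\pi_t(2)$ starts at $2\lambda$. Under $P_\nu$ it tends to $0$, because the neuron is silent outside $B_\epsilon$.

Let $\tau$ be the first time that $Z_t\le\frac12$ or $\pi_t(1)+\pi_t(2)\le\lambda$. Then $\tau$ is finite $P_\nu$-almost surely, and
$$P_\nu(Z_\tau\le\tfrac12)=\mathbb E_p[Z_\tau;\,Z_\tau\le\tfrac12]\le\tfrac12.$$
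Hence the event $\{\pi_\tau(1)+\pi_\tau(2)\le\lambda\}$ has $P_\nu$-probability at least $\frac12$, and so $P_p$-probability at least $\delta/2$. On this event Pinsker's inequality gives $S_\tau\ge2\lambda^2$. Thus $\mathbb E_pS_\tau\ge\delta\lambda^2$, and Lemma 5 gives $\int I\,d\nu\ge\delta\lambda^2/2$. This proves Theorem 1(b). ∎

## Appendix B. Proof of the bound for Gaussian diffusion

Fix $|x|\ge\epsilon$ and work under $P_x$, where $d\xi_t=x\,dt+dW_t$. Put
$$L_t^\nu=\int e^{z\cdot\xi_t-t|z|^2/2}\,\nu(dz).$$
Under Wiener measure these are continuous martingales started at $1$. Wiener measure is equivalent to $P_x$ on bounded time intervals. For $r=1,2$, the posterior $\pi_t(r)=\lambda L_t^{\mu_{r-1}}/L_t^p$ is therefore continuous and starts at $\lambda$.

We have $d\log L^p_t=\hat x_t\cdot d\xi_t-\frac12|\hat x_t|^2dt$, and likewise for $L^{\mu_{r-1}}$ with $\hat x_t(r)$ in place of $\hat x_t$. Writing $v_r=\hat x_t-\hat x_t(r)$, we obtain
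$$d\log\pi_t(r)=-v_r\cdot(x-\hat x_t(r))\,dt+\tfrac12|v_r|^2dt-v_r\cdot dW_t.\tag{8}$$
The means $\hat x_t(1)$ and $\hat x_t(2)$ lie in two balls inside $B_\epsilon$ that are $\epsilon/2$ apart. Thus $|v_1|+|v_2|\ge\epsilon/2$, and
$$|v_1|^2+|v_2|^2\ge\frac\epsilon4(|v_1|+|v_2|)\ge\frac{\epsilon^2}8.\tag{9}$$

Let $\tau$ be the first time that $\min(\pi_t(1),\pi_t(2))\le\lambda/2$, and set
$$V=\mathbb E_x\int_0^\tau(|v_1|^2+|v_2|^2)\,dt.$$
By (4), $I_{local}(x)\ge\lambda V/4$. We may assume $V<\infty$, and then (9) forces $\tau<\infty$ almost surely. At time $\tau$, one of the two log-posteriors has fallen by $\log2$. By (8),
$$\log2\le\sum_{r=1,2}\left(2|x|\int_0^\tau|v_r|\,dt+\Big|\int_0^\tau v_r\cdot dW_t\Big|\right).$$
Take expectations, using (9) and the Itô isometry:
$$\log2\le\frac{8|x|}\epsilon V+\sqrt{2V}.$$
If $V\le\epsilon/(25|x|)$, the right side is at most $8/25+\sqrt2/5<\log2$, a contradiction. Hence $I_{local}(x)\ge\lambda\epsilon/(100|x|)$. ∎

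## Appendix C. Proof of the bounds for cascades

Set $(w,a)=(2,1)$ for the plain cascade, and $(w,a)=(3,\,1+\log_b2)$ for the smoothed one. Since $b\ge3$, we have $1\le a<2$. Write
$$\rho(u)=\operatorname{dist}\big(u,\mathbb R\setminus(0,w)\big),\qquad\langle z\rangle=1+|z|.$$
Constants may depend on $p,\epsilon,d,b$ and on the exponents chosen below. They do not depend on the noise scale, the response or the perturbation.

### C.1 The noise density and the law of one digit

Each coordinate of $b^{-k}(X_k-X)$ is a sum $\sum_{j\ge1}b^{-j}K^{(j)}$ of independent digits. Let $\kappa$ be its density.

In the plain case, this is a sum of two uniform variables on $[0,1]$, so $\kappa$ is the triangular density on $[0,2]$.

In the smoothed case, we add an independent variable $Y=(b-1)\sum_{j\ge1}b^{-j}\chi_j$. It is symmetric about $\frac12$ and satisfies $P(Y\le b^{-n})=2^{-n}$ for integers $n\ge0$. Hence $P(Y\le v)\asymp v^{a-1}$ for $0<v\le1$. Moreover,
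$$\kappa(u)=\int_0^uP(Y\le v)\,dv\qquad(0\le u\le1).$$

In both cases $\kappa$ is Lipschitz, bounded by $1$, symmetric about $w/2$, and positive exactly on $(0,w)$. It follows that
$$c\rho^a\le\kappa\le C\rho^a,\qquad |(\sqrt\kappa)'|\le C\rho^{a/2-1}\quad\text{a.e. on }(0,w).\tag{10}$$

Given that the sum equals $u\in(0,w)$, its leading digit has law
$$Q_m(u)=b\,P(K=m)\,\frac{\kappa(bu-m)}{\kappa(u)},\qquad0\le m\le w(b-1).$$
Only the smallest digit is possible when $u\le1/b$, and only the largest when $u\ge w-1/b$. Extend $Q$ to $\mathbb R$ by these constant values. Put $f=(\sqrt{Q_m})_m$ and, for $s\ge1$,
$$M_s(u)=\sup_{v\in\mathbb R}\frac{|f(v)-f(u)|}{|v-u|+1/s},\qquad \Theta_s=1+\int_{\mathbb R}M_s(u)^2\,du.$$

**Lemma 6.** *We have $M_s(u)\le C$ whenever $\rho(u)\le1/(2b)$. For the smoothed cascade, $\Theta_s\le C$. For the plain cascade, $\Theta_s\le C_\delta s^\delta$ for every $\delta\in(0,\frac12)$.*

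*Proof.* The first claim holds because $f$ is a unit vector, and is constant within distance $1/(2b)$ of such a $u$.

On $[1/b,w-1/b]$, the denominator $\kappa$ is Lipschitz and bounded below. By (10), $f$ is absolutely continuous and Hölder continuous of order $\frac12$. Also, $f'\in L^2$ if $a>1$, and $f'\in L^{2-2\delta}$ if $a=1$.

The function $M_s$ is bounded by the uncentred Hardy–Littlewood maximal function of $|f'|$. The maximal operator is bounded on $L^r(\mathbb R)$ for each $r>1$ (Stein, 1970, Chapter I). This settles the smoothed case.

In the plain case, Hölder continuity also gives $M_s\le C\sqrt s$. Therefore $\int M_s^2\le Cs^\delta\int M_s^{2-2\delta}\le C_\delta s^\delta$. ∎

### C.2 Completeness, positivity and additivity

The total variation distance between the laws of $X_k$ under $P_x$ and $P_{x'}$ is $O(b^{-k}|x-x'|)$. Coarser observations are obtained by adding independent noise, so $\mathcal F_0$ is uninformative. Also, $X_k\to X$ as $k\to-\infty$. The cascade is thus a denoising scheme.

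By the Markov property, $A$ jumps by $\Delta_k(X_{k+1})$ at time $b^{-k}$, which gives (5). Section 4.1 now gives Axioms 1, 3 and 4 for finite-valued responses.

For a general response with $I(R;X)<\infty$, take (5) as the definition. It is non-negative. Additivity is the chain rule, with $I(R';K_k\mid R,X_{k+1}=y)$ defining the conditional terms. For completeness, note that
$$\mathbb E\Delta_k(X_{k+1})=I(R;X_k)-I(R;X_{k+1}).$$
As $k\to-\infty$, lower semicontinuity and data processing give $I(R;X_k)\to I(R;X)$.

As $k\to\infty$, the density $g_k$ of $(R,X_k)$ with respect to the product of its marginals tends to $1$ in $L^1$, by the total variation bound above. Each $g_k$ is a conditional expectation of the corresponding density for $(R,X)$. By Jensen's inequality, the variables $g_k\log g_k$ are uniformly integrable. Hence $I(R;X_k)\to0$, and the sum telescopes to $I(R;X)$.

### C.3 Reduction to the information in one digit

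Fix $k$, and write $s=b^{k+1}$ and $u=X_{k+1}/s$. The likelihood of a stimulus $z$ is proportional to
$$\ell_u(z)=\prod_{i=1}^d\kappa(u_i-z_i/s).$$
Let $T_s=(-\epsilon/s,\,w+\epsilon/s)^d$. If $u\notin T_s$, then $\ell_u$ vanishes on $B_\epsilon$. The conditional law of $(X,R,K_k)$ is then the same under $p$ and $\tilde p$, and so is $\Delta_k$.

If $u\in T_s$, data processing gives
$$0\le\Delta_k(su)\le G_s(u):=I(X;K_k\mid X_{k+1}=su)\le d\log(3b).\tag{11}$$
Under $P_x$, the density of $u$ is at most $1$. Moreover, $u\in T_s$ is possible only if $|x|\le\sqrt d\,(ws+\epsilon)$. Thus, for all large $|x|$,
$$I_{casc}(x)\le\tilde I_{casc}(x)+\sum_{s\ge c|x|}\int_{T_s}G_s(u)\,du,\tag{12}$$
where $s$ runs over powers of $b$. The same holds with the two models exchanged. The error term does not involve the response.

From now on, assume $s\ge3(\epsilon+2)$ and $u\in T_s$. All estimates below apply to both $p$ and $\tilde p$.

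**Lemma 7.** *With $\Pi(u)=\prod_i(1+M_s(u_i)^2)$,*
$$G_s(u)\le Cs^{-2}\,\Pi(u)\;\mathbb E\big[\langle X\rangle^2\log(e\langle X\rangle)\mid X_{k+1}=su\big].$$

*Proof.* Given $X=z$ and $u$, the digit vector has law $\psi_m(z)=\prod_iQ_{m_i}(u_i-z_i/s)$. All factors lie in $[0,1]$, so
$$\big|\sqrt{\psi_m(z)}-\sqrt{\psi_m(0)}\big|\le\eta\langle z\rangle,\qquad\eta=s^{-1}\Big(1+\sum_iM_s(u_i)\Big).$$
Put $\phi_m=(\sqrt{\psi_m(0)}+\eta)^2$. Then
$$\big|\sqrt{\psi_m(z)}-\sqrt{\phi_m}\big|\le2\eta\langle z\rangle,\qquad \psi_m(z)/\phi_m\le\langle z\rangle^2.$$

Let $\Phi(y,v)=y\log(y/v)-y+v\ge0$. Take expectations under the posterior, and let $\bar\psi_m=\mathbb E\psi_m(X)$. We have
$$G_s(u)=\sum_m\mathbb E\,\Phi(\psi_m(X),\bar\psi_m)\le\sum_m\mathbb E\,\Phi(\psi_m(X),\phi_m),$$
since the two sums differ by $\sum_m\Phi(\bar\psi_m,\phi_m)$.

Finally,
$$\Phi(y,v)\le C(\sqrt y-\sqrt v)^2\big(1+\log_+(y/v)\big).$$
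Indeed, the ratio of the two sides depends continuously on $y/v$ and has finite limits at $0$, $1$ and $\infty$. There are at most $(3b)^d$ values of $m$, and $\eta^2\le Cs^{-2}\Pi(u)$. ∎

### C.4 The posterior near the edge of the noise

Put $\rho_i=\rho(u_i)+1/s$. Since $\rho$ is 1-Lipschitz, (10) gives
$$\ell_u(z)\le C\prod_i\rho_i^a\Big(1+\frac{|z|}{s\rho_i}\Big)^a\,\mathbf 1_{\{|z|\le Cs\}}.$$

For a lower bound, consider the unit cube in which $\epsilon+1\le|z_i|\le\epsilon+2$, with $z_i$ negative if $u_i\le w/2$ and positive otherwise. In the first case, $u_i-z_i/s$ lies in $[\rho_i,\,w/2+1/3]$, so $\rho(u_i-z_i/s)\ge\rho_i/2$. The second case is symmetric. Hence $\ell_u\ge c\prod_i\rho_i^a$ on this cube.

There are only $2^d$ such cubes. They avoid $B_\epsilon$, so each has the same positive mass under $p$ and $\tilde p$. The normalizing constant of the posterior is therefore at least $c\prod_i\rho_i^a$. Expanding the product, the density of the posterior with respect to the prior is at most
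$$C\sum_{\Gamma\subseteq\{1,\dots,d\}}\ \prod_{i\in\Gamma}\Big(\frac{|z|}{s\rho_i}\Big)^a\,\mathbf 1_{\{|z|\le Cs\}}.\tag{13}$$

Fix $0<q<\alpha$. The moment $\mathbb E[\langle X\rangle^q\log(e\langle X\rangle)]$ is bounded uniformly over local perturbations. Thus, for $0\le j\le d$,
$$\mathbb E\big[\langle X\rangle^{2+aj}\log(e\langle X\rangle);\,|X|\le Cs\big]\le Cs^{(2+aj-q)_+}.$$
Combining this with (13) and Lemma 7 gives
$$G_s\le C\sum_\Gamma H_\Gamma,\qquad H_\Gamma(u)=s^{-\min(2+a|\Gamma|,\,q)}\,\Pi(u)\prod_{i\in\Gamma}\rho_i^{-a}.\tag{14}$$

### C.5 Summing over scales

Choose $\vartheta$ with
$$\frac2{2+a}\le\vartheta<\frac1a,$$
which is possible because $a<2$. By (11), $G_s$ is also bounded by a constant. Since $\min(1,y)\le y^\vartheta$, equation (14) implies
$$G_s\le CH_\emptyset+C\sum_{\Gamma\ne\emptyset}H_\Gamma^\vartheta.$$

We need one integral in one dimension:
$$\int_{-\epsilon/s}^{w+\epsilon/s}(1+M_s(v)^2)\,(\rho(v)+1/s)^{-a\vartheta}\,dv\le C\Theta_s.\tag{15}$$
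Where $\rho>1/(2b)$, the second factor is bounded. Elsewhere the first factor is bounded, by Lemma 6, and the second has integral at most $\int_0^w\rho^{-a\vartheta}+2\epsilon s^{a\vartheta-1}\le C$. This proves (15).

Now use $\Pi^\vartheta\le\Pi$ and integrate one coordinate at a time:
$$\int_{T_s}G_s\le C\Theta_s^d\Big(s^{-\min(2,q)}+s^{-\vartheta\min(2+a,\,q)}\Big)\le C\Theta_s^d\,s^{-\min(2,\,\vartheta q)}.\tag{16}$$
The last step uses $\vartheta(2+a)\ge2$ and $\vartheta<1$.

For the plain cascade, $a=1$. Given $0<\beta<\min(2,\alpha)$, choose $\vartheta$, $q$ and the $\delta$ of Lemma 6 so that $\min(2,\vartheta q)-d\delta\ge\beta$. Then (16) is $O(s^{-\beta})$.

For the smoothed cascade, $\Theta_s$ is bounded. If $\alpha>2a$, we can arrange $\vartheta q\ge2$. Then (16) is $O(s^{-2})$.

In either case, the sum in (12) is geometric. It is $O(|x|^{-\beta})$ or $O(|x|^{-2})$ respectively, uniformly over responses and local perturbations. This proves both bounds of Theorem 3, and with them Axiom 2. ∎
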